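# Optimal Mistake Rates for Online Multiclass Prediction with Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

**Keywords:** Online learning, Bandit algorithms, Perceptron, Memory lower bounds

## Abstract

On linearly separable data in $\mathbb R^d$ with inverse squared margin $D$ and a fixed number of classes, the Perceptron makes $O(D)$ mistakes. Its bandit counterpart, the Banditron, makes $O(\sqrt{DT})$ mistakes in $T$ rounds. Both store about $d$ bits. The halving algorithm stores about $d^2$ bits, and its mistake bound is logarithmic in $D$ and independent of $T$. This paper shows that intermediate amounts of memory do not improve the rates. Let $D$ and $T$ be arbitrarily large polynomials in $d$. Every learner with $d^{2-\delta}$ bits can be forced to make $\Omega(D)$ mistakes with full information, and $\Omega(\sqrt{DT/d^3})$ mistakes with bandit feedback. Hence the Perceptron is optimal up to a constant, and the Banditron has optimal exponents in both the margin and the horizon. The bounds are unconditional and hold for randomized, improper learners facing an oblivious adversary.

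## 1. Introduction

A system that recommends one item at a time learns only whether its suggestion was accepted. Kakade et al. [2008] modeled this as multiclass prediction with bandit feedback, and they gave two kinds of algorithms for separable data. The Banditron keeps one weight vector per class, and its mistake bound grows polynomially with the inverse margin and the horizon. The halving algorithm avoids both dependencies, but it must remember and reconsider its past mistakes. They asked whether a practical algorithm can have guarantees of the second kind.

We study this question with memory as the measure of practicality. The learner may compute anything and predict with any rule, but it carries only $d^{2-\delta}$ bits between rounds. This covers first-order methods, second-order methods with low-rank sketches, and kernel methods that keep $d^{1-\delta}$ support vectors.

Several lines of work are related. Daniely and Helbertal [2013] determined the separable bandit mistake bound, up to logarithms, with no resource limits. Beygelzimer et al. [2019] gave a kernel algorithm with a finite, superpolynomial bound, which stores its mistakes.

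Quadratic memory lower bounds go back to Raz [2016] for parities; see also Garg et al. [2018] and, for regression, Sharan et al. [2019]. Marsden et al. [2022] proved that query-efficient convex optimization needs superlinear memory. The closest result to our full information bound is by Blanchard [2024]. It concerns finding a point in a convex set of inradius $\varepsilon$ by separation queries, which corresponds to proper learning. With $d^{1+a}$ bits, roughly $\varepsilon^{-2(1-4a)}$ queries are needed by randomized algorithms and $\varepsilon^{-2(1-a)/(1+a)}$ by deterministic ones. These exponents reach $2$ only at nearly linear memory. Our construction is also nested, but its levels work differently. It gives the exponent $2$ up to nearly quadratic memory, for a narrower range of margins.

Our main tool, the Recycler, makes one Gaussian vector look like $N$ fresh ones to a learner with limited memory. It costs a factor $\sqrt N$ in the margin and only a constant factor in the dimension. Section 3 analyzes it and deduces the optimality of the Perceptron. Section 4 runs a hard bandit problem on each recycled vector and deduces the optimality of the Banditron's exponents. We make no claim about learners that have polynomial time and unrestricted memory.

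## 2. Problem Setting

On round $t$ the learner receives $x_t\in\mathbb R^d$ with $\|x_t\|\le1$ and predicts one of $k$ labels, $\hat y_t$. With full information it then sees the label $y_t$. With bandit feedback it sees only $\mathbf 1[\hat y_t=y_t]$. Let $M$ be the number of mistakes. A sequence is *$D$-separable* if some $W^\star\in\mathbb R^{k\times d}$ satisfies $2\|W^\star\|_F^2\le D$ and

$$(W^\star x_t)_{y_t}\ge (W^\star x_t)_j+1\qquad\text{for all }t\text{ and all }j\ne y_t .$$

A *learner with $S$ bits* has a state in $\{0,1\}^S$ and an unlimited read-only random tape $\omega$. Its prediction is a measurable function of $\omega$, $t$, the state and $x_t$. Its next state may also depend on the feedback. It may know $k,d,D,T$.

The known algorithms fit this model. Truncate each coordinate of $x_t$ to a multiple of $1/\lceil2\sqrt{dD}\rceil$. Score differences change by at most $1/2$, so the sequence remains $4D$-separable. The Perceptron's weights are now a scaled integer matrix. The Banditron's weights are a fixed linear combination of three integer matrices. Halving needs only the list of its mistakes. The bounds in Kakade et al. [2008, Eq. 7, Corollary 2, Theorem 7] therefore give the following, where $\tilde O$ hides powers of $\ln(dDT)$.

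| Algorithm | Feedback | Bits | Mistakes |
|---|---|---|---|
| Perceptron | full | $\tilde O(kd)$ | $O(D)$ |
| Banditron | bandit | $\tilde O(kd)$ | $O(\sqrt{kDT})$ |
| Halving | bandit | $\tilde O(k^2d^2)$ | $O(k^2d\ln(dD))$ |

We write $I$ for mutual information and $h$ for differential entropy, both in nats. A vector or matrix is *standard* if its entries are independent $N(0,1)$. We use the fact that Gaussians maximize entropy for a given second moment. We also use the Donsker–Varadhan inequality

$$\mathbb E\,\varphi(X,Y)\le I(X;Y)+\ln\mathbb E_\otimes\, e^{\varphi(X,Y)},\tag{1}$$

where $\mathbb E_\otimes$ treats $X$ and $Y$ as independent.

## 3. The Recycler

Let $z$ be a hidden unit vector and let $G_1,G_2,\dots$ be standard square matrices. The vectors $G_iz$ are independent and standard, but one pair $(G_i,G_iz)$ reveals $z$. The Recycler therefore shows only a running sum $B_i=B_{i-1}+G_i$. Recovering $G_i$ would require remembering $B_{i-1}$, which has quadratic size.

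If the sum is $\sqrt\Lambda$ times larger than an increment, the margin shrinks by a factor $\sqrt\Lambda$ and information about $z$ leaks $\Lambda$ times more slowly. This matches the Perceptron's tradeoff between margin and mistakes. Each $G_iz$ can then serve as the secret of another copy of the construction, much as randomness is reused by Impagliazzo et al. [1994].

> **Algorithm 1** Recycle$(j,w)$, for $w\in\mathbb R^{2^jm}$
>
> Parameters: integers $m,R$ and $\epsilon>0$. Set $\Lambda=R/\epsilon$ and $\lambda=\sqrt R/\epsilon$.
>
> 1. If $j=0$, output the pair $(\mathrm{Id},0)$ and return.
> 2. Let $n=2^{j-1}m$. Split $w=(a,p)$ with $a,p\in\mathbb R^n$, and let $z=p/\|p\|$.
> 3. Draw fresh standard $n\times n$ matrices $G_0,\dots,G_R$. Let $B_0=\sqrt\Lambda\,G_0$.
> 4. For $i=1,\dots,R$:
>    - Set $B_i=B_{i-1}+G_i$ and $\xi_i=G_iz$.
>    - Set $K_i=[\,\lambda\,\mathrm{Id},\ B_i/\|p\|\,]$ and $b_i=\lambda a+B_{i-1}z$, so that $\xi_i=K_iw-b_i$.
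>    - For each pair $(A,c)$ output by Recycle$(j-1,\xi_i)$, output $(AK_i,\ Ab_i+c)$.

Recycle$(J,w)$ outputs $N=R^J$ pairs $(A_s,c_s)$. Put $u_s=A_sw-c_s\in\mathbb R^m$. An *observer with $S$ bits* has states $v_s\in\{0,1\}^S$. The state $v_0$ is a function of an independent tape $\omega$, and $v_s$ is a function of $(\omega,v_{s-1},A_s,c_s,u_s)$ and fresh coins.

**Theorem 1 (Recycling).** *Fix $\delta\in(0,1)$ and $J\ge1$, and let $\epsilon=4^{-J}/200$. Let $m$ be large, $1\le R\le m^{\delta/4}$, and $w$ standard. Then every $u_s$ is standard, and with probability $1-e^{-\Omega(m)}$ all the $A_s$ have operator norm at most $(2/\epsilon)^J\sqrt N$. Moreover, for every observer with $m^{2-\delta}$ bits and every $s$,*

$$I(u_s;\ \omega,v_{s-1},A_s,c_s)\le m/100 .$$

We first state the consequence for full information.

**Corollary 2 (The Perceptron is optimal).** *Fix $\delta\in(0,1)$ and $\nu\ge1$. Let $d$ be large and $d\le D\le d^\nu$. For every full information learner with $d^{2-\delta}$ bits there is a $D$-separable two-class sequence on which $\mathbb E[M]=\Omega(D)$. The constant depends only on $\delta$ and $\nu$.*

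**Analysis:** The next lemma treats one increment. Its proof conditions on several posterior samples until a further sample makes little difference, in the spirit of the conditioning argument of Raghavendra and Tan [2012].

**Lemma 3.** *Let $n\ge16$ and $1\le q\le n/8$. Let $z$ be uniform on the unit sphere of $\mathbb R^n$, and let $B$ be an $n\times n$ matrix with independent $N(0,\Lambda)$ entries. Let $U$ be jointly distributed with them, with*

$$I(B;U)\le q^2,\qquad \Phi:=I(z;U,B)\le n/4 .$$

*Let $G$ be standard and independent of $(z,U,B)$. Put $Z=(U,B+G)$ and $\Phi'=\Phi+n/\Lambda+4q\ln n$. Then*

$$I(z;Z,Gz)\le\Phi',\qquad I(Gz;Z)\le2\Phi' .$$

*Proof.* Given $(U,B)$, draw $z^1,\dots,z^q$ independently from the conditional law of $z$, and independently of $G$. That law has a density because $\Phi<\infty$, so the samples are linearly independent almost surely. Let $o^1,\dots,o^q$ be their Gram–Schmidt basis, and define

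$$g^l=Go^l,\qquad F_l=(z^1,g^1,\dots,z^l,g^l),\qquad I_l=I(G;Z\mid F_l).$$

*Choosing an index.* Since $I(G;U\mid B+G)\le I(G,B;U)=I(B;U)$, we have

$$I_0\le\tfrac{n^2}2\ln(1+1/\Lambda)+q^2 .$$

Let the columns of $O$ be an orthonormal basis of $\{z^1,\dots,z^q\}^\perp$, and let $\beta=1-q/n$. The matrix $GO$ is standard and independent of $(BO,F_q)$. The entries of $BO$ have average second moment at most $\Lambda/\beta$. Hence a suitable multiple of $(B+G)O$ estimates $GO$ with mean squared error at most $1/(1+\beta/\Lambda)$ per entry. By maximum entropy and concavity,

$$I_q\ge\tfrac{\beta n^2}2\ln(1+\beta/\Lambda)\ge\tfrac{\beta^2n^2}2\ln(1+1/\Lambda).$$

Thus $I_0-I_q\le nq/\Lambda+q^2$, and some $l$ satisfies $I_{l-1}-I_l\le n/\Lambda+q$.

Write $F=F_{l-1}$ and $g=g^l$. Since $(z^l,G,Z)$ has the law of $(z,G,Z)$, we rename $z^l$ as $z$. Given $F$, the variables $z$ and $G$ are independent. Expanding $I(G;Z,z\mid F)$ in two ways gives

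$$I_{l-1}+I(G;z\mid Z,F)=I(g;Z\mid z,F)+I_l .$$

Given $(U,B)$, the vector $z$ is independent of $(G,Z,F)$, so

$$I(z;Z,F)+I(z;G\mid Z,F)\le\Phi .$$

These two relations hold at every index, so all the $I_l$ are finite. At the chosen index they give

$$I(z;Z,F)+I(g;Z\mid z,F)\le\Phi+n/\Lambda+q.\tag{2}$$

*Most of $z$ is new.* Let $l'=l-1$, and let $\sigma$ be the distance from $z$ to the span of $z^1,\dots,z^{l'}$. Then

$$\xi:=Gz=\bar\xi+\sigma g .$$

Here $\bar\xi$ is determined by $(z,F)$ and lies in $H=\operatorname{span}(g^1,\dots,g^{l'})$, while $g$ is standard and independent of $(z,F)$.

If $z$ were independent of $F$, then $\sigma^2$ would have the law $\mathrm{Beta}(\frac{n-l'}2,\frac{l'}2)$, or equal $1$ if $l'=0$. So

$$\mathbb E_\otimes\,\sigma^{-n/2}=\frac{\Gamma(\frac n2)\,\Gamma(\frac n4-\frac{l'}2)}{\Gamma(\frac n2-\frac{l'}2)\,\Gamma(\frac n4)}\le\Big(\frac{n/2}{n/8}\Big)^{l'/2}\le e^q .$$

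By Eq. (1),

$$n\,\mathbb E\ln(1/\sigma)\le2I(z;F)+2q\le n.\tag{3}$$

*The second inequality.* Both $\xi$ and $g$ are standard, so

$$I(\xi;Z)\le h(\xi)-h(\xi\mid Z,z,F)=n\,\mathbb E\ln(1/\sigma)+I(g;Z\mid z,F).$$

By Eqs. (2) and (3), this is at most $2\Phi'$.

*The first inequality.* We have

$$I(z;Z,\xi)\le I(z;Z,F)+I(z,Z;\xi\mid F)=I(z;Z,F)+I(g;Z\mid z,F)+I(z;\xi\mid F).$$

By Eq. (2), it remains to show that $I(z;\xi\mid F)\le3q\ln n$.

Let $h_0=\frac12\ln(2\pi e)$, so that $h(\xi\mid z,F)=n(h_0+\mathbb E\ln\sigma)$. The integer $b=\lfloor n\ln(1/\sigma)\rfloor$ has mean at most $n$, hence entropy at most $1+\ln(n+1)$. Since $\mathbb E\|\xi\|^2=n$, the component of $\xi$ in $H$ has entropy at most $l'(h_0+\frac12\ln n)$ given $F$. Given $(F,b)$, the component in $H^\perp$ has variance at most $e^{-2b/n}$ per coordinate. Its conditional entropy is therefore at most $(n-l')(h_0+\mathbb E\ln\sigma)+1$. The sum of these three entropies bounds $h(\xi\mid F)$, and so

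$$I(z;\xi\mid F)\le2+\ln(n+1)+l'\big(\tfrac12\ln n+\mathbb E\ln(1/\sigma)\big)\le3q\ln n.\qquad\square$$

*Proof of Theorem 1.* Each $\xi_i$ is standard, hence so is each $u_s$. With probability $1-e^{-\Omega(m)}$, every call has $\|p\|\ge\sqrt n/2$ and $\|B_i\|\le3\sqrt{2\Lambda n}$. Then $\|K_i\|\le2\lambda$, which gives the norm bound.

Define $\iota_J=0$ and $\iota_{j-1}=2\iota_j+6\epsilon\,2^{j-1}m$. Then $\iota_j\le\iota_0\le2\epsilon4^Jm=m/100$. We prove the following claim by induction on $j$.

> Let Recycle$(j,w)$ be run on a standard $w$. Let $C$ be a random variable with $I(w;C)\le\iota_j$, such that the matrices drawn by the call are independent of $(w,C)$. Suppose that the observer's initial state is a function of $C$, and that it may read $C$ at every step. Then $I(u_s;C,v_{s-1},A_s,c_s)\le\iota_0$ for all $s$.

The case $j=0$ is immediate. The case $j=J$ with $C=\omega$ is the theorem.

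For the inductive step, let $v^{(i)}$ be the state after the $i$th recursive call, and put

$$U_i=(C,\|p\|,v^{(i)},b_{i+1}),\qquad Z_i=(U_{i-1},B_i),\qquad\Phi_i=I(z;U_i,B_i).$$

The coordinates of $b_i/\lambda$ have variance at most $1+2\epsilon$. Therefore

$$I(b_i;C,p,B_{i-1})=h(b_i/\lambda)-h(a\mid C,p)\le\epsilon n+I(a;C\mid p).\tag{4}$$

This has two consequences. First, $z$ is independent of $\|p\|$, so

$$\Phi_0\le I(p;C,b_1,B_0)=I(p;C)+I(p;b_1\mid C,B_0)\le\iota_j+\epsilon n .$$

Second, $B_{i-1}$ is independent of $(C,p)$, so $I(B_{i-1};U_{i-1})\le S+n$.

Take $q=\lceil\sqrt{S+n}\,\rceil$. For large $m$ we have $q\le n/8$ and $4q\ln n\le\epsilon n/R$. Because $b_{i+1}=b_i+\xi_i$, the pair $(U_i,B_i)$ is a function of $(Z_i,\xi_i)$ and independent randomness. The entries of $B_{i-1}$ have variance $\Lambda+i-1\ge R/\epsilon$. Applying Lemma 3 for $i=1,\dots,R$ in turn gives

$$\Phi_i\le\iota_j+\epsilon n+2\epsilon n\,i/R,\qquad I(\xi_i;Z_i)\le2\iota_j+6\epsilon n=\iota_{j-1}.$$

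In particular, $\Phi_i\le n/4$ throughout, as the lemma requires.

Finally, $Z_i$ determines $C$, $K_i$, $b_i$ and $v^{(i-1)}$. The claim therefore follows from the induction hypothesis for Recycle$(j-1,\xi_i)$, with $Z_i$ in the role of $C$. $\square$

*Proof of Corollary 2.* If $D=O(d)$, use $d$ orthonormal instances with random labels. Otherwise set

$$J=\lceil10\nu/\delta\rceil,\qquad m=\lfloor(d-1)/2^J\rfloor,\qquad R=\lfloor(D/(C_1d))^{1/J}\rfloor,$$

where $C_1$ is a large constant. Then $N=\Theta(D/d)$. Theorem 1 applies with $\delta/2$ in place of $\delta$, even after a round counter is added to the learner's state.

In epoch $s$, go through the coordinates $l$ with $|u_{s,l}|\ge1/2$. For each of them present the instance

$$\big(\text{row } l\text{ of }A_s,\ \ c_{s,l}/\sqrt d\,\big)/\Xi$$

with label $\operatorname{sign}(u_{s,l})$, padding with zeros to dimension $d$. Its inner product with $(w,-\sqrt d)$ is $u_{s,l}/\Xi$. For a suitable $\Xi=O(\sqrt N)$, with probability $1-e^{-\Omega(d)}$ all instances have norm at most $1$ and the sequence is $O(Nd)$-separable. It is then $D$-separable if $C_1$ is large.

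Let $M_s$ count the mistakes in epoch $s$. Suppose that $u_s$ were independent of $(\omega,v_{s-1},A_s,c_s)$. Then each coordinate would produce a mistake with conditional probability at least $0.3$. Hence $\mathbb E_\otimes e^{-M_s}\le e^{-0.18m}$, and Eq. (1) gives $\mathbb E[M_s]\ge0.17m$.

Summing over epochs gives $\Omega(D)$. The exceptional event contributes $o(1)$, however the learner is defined on illegal inputs. The sequence is drawn independently of the learner, so some fixed sequence attains the bound. $\square$

## 4. Mistake Bounds Under Bandit Feedback

With bandit feedback, the dependence on the margin and the dependence on the horizon are unavoidable at the same time.

**Theorem 4 (The Banditron's rate is optimal).** *Fix $\delta\in(0,1)$ and $\nu\ge4$. There is a number of classes $k$ such that the following holds for large $d$ and $d^4\le D\le T\le d^\nu$. For every bandit learner with $d^{2-\delta}$ bits there is a $D$-separable sequence of length $T$ on which*

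$$\mathbb E[M]=\Omega\big(\sqrt{DT/d^3}\big).$$

*Both $k$ and the implied constant depend only on $\delta$ and $\nu$.*

Taking $(D,T)=(d^4,d^\nu)$ and $(D,T)=(d^\nu,d^\nu)$ with $\nu$ large gives the next statement.

**Corollary 5.** *Suppose that a bandit algorithm uses $\tilde O(\mathrm{poly}(k)\,d^{2-\delta})$ bits and guarantees $\mathbb E[M]\le\mathrm{poly}(k,d)\,D^aT^b$ whenever $D\le T$. Then $b\ge1/2$ and $a+b\ge1$.*

The Banditron meets both constraints with equality. In particular, the bound $O(D\ln T)$ sought by Kakade et al. [2008] is impossible with this much memory.

Theorem 1 allows the learner $m/100$ nats of information about each recycled vector. We first remove this information with a real-valued analogue of the leftover hash lemma [Impagliazzo et al., 1989].

**Lemma 6.** *Let $u\in\mathbb R^m$ be standard with $I(u;Z)\le m/100$, and let $m'\le m/\ln m$. Let $P\in\mathbb R^{m'\times m}$ and $\zeta\in\mathbb R^{m'}$ be standard, independent of each other and of $(u,Z)$. Then*

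$$(\zeta,Z,P,\sqrt m\,Pu-\zeta)\qquad\text{and}\qquad(\zeta,Z,P,\sqrt m\,Pu)$$

*are within total variation distance $0.01+o(1)$.*

*Proof.* Consider the density of $(u,Z)$ relative to the product of its marginals. The positive part of its logarithm has mean at most $m/100+1$. So the density exceeds $e^m$ with probability at most $0.01+1/m$. Condition on the complementary event, after which the density is at most $2e^m$.

Fix $\zeta$ with $\|\zeta\|_\infty\le\sqrt m$, and shift one coordinate of $Pu$ at a time. For coordinate $l$, condition on $Z$, on the other rows of $P$, and on their inner products with $u$. Then $u$ lies in an affine space of dimension $m_1\ge m/2$. The conditioning variables have marginal density at least $2e^{-m}$, except with probability $2e^{-m}$. Outside that event, $u$ has density at most $e^{2m}$ relative to the standard Gaussian on the affine space.

Two independent draws $u,u'$ from this conditional law therefore satisfy

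$$\Pr\big[\|u-u'\|\le s\sqrt{m_1}\big]\le e^{2m}(s\sqrt e)^{m_1}\le(e^5s)^{m_1}.$$

Hence $\mathbb E\|u-u'\|^{-3}=O(m^{-3/2})$. Let $f$ be the conditional density of $\langle P_l,u\rangle$ given also the row $P_l$. By Plancherel's identity,

$$\mathbb E_{P_l}\|f'\|_2^2=\frac1{2\pi}\int s^2\,\mathbb E\,e^{-s^2\|u-u'\|^2/2}\,ds=O(m^{-3/2}).$$

On average, $f$ has mass $m^{-\omega(1)}$ outside $[-\sqrt m\ln m,\sqrt m\ln m]$. By Cauchy–Schwarz on that interval, a shift by $\zeta_l/\sqrt m$ costs $O(|\zeta_l|\sqrt{\ln m}/m)+m^{-\omega(1)}$ in total variation. Summing over $l$ and averaging over $\zeta$ gives $o(1)$. $\square$

Next we build a common class and a union of rare classes that low-degree statistics cannot tell apart. Moment matching is the method of Diakonikolas et al. [2017], which Tiegel [2024] applied to intersections of halfspaces using quadratic features. We need linear features in order to preserve the dimension.

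**Lemma 7.** *For every $\ell$ there are an integer $r$, numbers $\theta,\Delta>0$ and functions $g_0,g_1:\mathbb R^r\to[0,6]$ with the following properties.*

1. *Under the standard Gaussian, $\mathbb E[g_ap]=\mathbb E[p]$ for $a=0,1$ and all polynomials $p$ of degree less than $\ell$.*
2. *Where $g_0>0$, all coordinates are at most $\theta-\Delta$.*
3. *Where $g_1>0$, one coordinate is at least $\theta+\Delta$ and the others are at most $\theta-\Delta$.*

*Proof.* The inequality of Carbery and Wright [2001] gives $c_\ell>0$, independent of $r$, such that $\Pr[|p|<c_\ell\|p\|_2]\le1/6$ for all these polynomials.

Choose $\theta$ so that a coordinate exceeds it with probability $1/r$. Let $A$ be the event that exactly $a$ coordinates do so. For two $\frac12$-correlated standard vectors, a given coordinate exceeds $\theta$ in both with probability at most $\Pr[N(0,3)>2\theta]=o(1/r)$. So, as $r\to\infty$, the two counts of exceedances converge to independent Poisson variables of mean $1$. It follows that $\Pr[A]\to1/e$. It also follows that $\sum_{j\ge1}2^{-j}\|\mathbf 1_A^{=j}\|_2^2\to0$, where $\mathbf 1_A^{=j}$ is the Hermite component of degree $j$.

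Fix a large $r$, and then shrink $A$ by a small $\Delta$ as in the statement. We obtain $\Pr[A]\ge1/3$ and

$$\big|\mathbb E[\mathbf 1_Ap]-\Pr[A]\,\mathbb E[p]\big|\le c_\ell\|p\|_2/6\le\mathbb E[\mathbf 1_A|p|].$$

If $\mathbb E[p]\ge0$, this gives $6\,\mathbb E[\mathbf 1_Ap_+]=3\,\mathbb E[\mathbf 1_A(|p|+p)]\ge\mathbb E[p]$. The same inequality is trivial if $\mathbb E[p]<0$.

The moment vectors of the functions $0\le g\le6\cdot\mathbf 1_A$ form a compact convex set, whose support function is $p\mapsto6\,\mathbb E[\mathbf 1_Ap_+]$. This set therefore contains the Gaussian moment vector. $\square$

Add a third *tag* $*$, and set

$$\pi_0=\pi_1=\tfrac1{12},\qquad\pi_*=\tfrac56,\qquad g_*=(1-\pi_0g_0-\pi_1g_1)/\pi_* .$$

The function $g_*$ also has values in $[0,6]$ and satisfies property 1. Given $\delta\in(0,1)$ and a large dimension $n$, define

$$\tau=n^{-\delta/12},\quad\rho=1-2\tau,\quad\eta=n^{-\delta/5},\quad q=\lceil n^{1-\delta/2}\rceil,\quad\chi=n\tau^\ell .$$

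The *tagged stream* is generated from a standard matrix $V\in\mathbb R^{r\times n}$. Each $x_i$ is uniform on $\{\pm n^{-1/2}\}^n$. We let $z_i=\rho Vx_i+\sqrt{1-\rho^2}\,\xi_i$ with a fresh standard $\xi_i$, and the tag $a_i$ equals $a$ with probability $\pi_ag_a(z_i)$. In the *null stream* the tags are instead drawn from $\pi$, independently of everything else.

Given $V$, the likelihood ratio of one pair $(x,a)$ is $f_a(Vx)$, where $f_a(y)=\mathbb E\,g_a(\rho y+\sqrt{1-\rho^2}\,\xi)$.

**Lemma 8.** *Let $\ell$ be a large enough constant, and let $n$ be large. Consider at most $2q$ unit vectors $x_i$ with Gram matrix $\Gamma$. Suppose that $\|\Gamma\|\le3$ and that each row of $\Gamma-\mathrm{Id}$ has norm at most $3\eta$. Then, for any tags,*

$$\Big|\,\mathbb E_V\prod_if_{a_i}(Vx_i)-1\Big|\le\chi .$$

*Proof.* Write $\rho^2(\Gamma-\mathrm{Id})=C_+-C_-$ as its positive part minus its negative part. Then $\|C_+\|\le2$ and $\|C_-\|\le\rho^2$. The diagonal entries of $C_\pm$ are bounded by the row norms, hence by $3\eta$.

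Let $\alpha=(\alpha_i)$ and $\beta=(\beta_i)$ be independent centered Gaussians with covariances $C_+\otimes\mathrm{Id}_r$ and $C_-\otimes\mathrm{Id}_r$. Let $\phi$ be the standard density on $\mathbb R^r$, extended analytically. The vectors $z_i$ have joint covariance $(\mathrm{Id}+C_+-C_-)\otimes\mathrm{Id}_r$. A Gaussian integral in each eigendirection shows that their joint density is $\mathbb E\prod_i\phi(z_i-\alpha_i-\mathrm i\beta_i)$. All integrals converge absolutely because $\|C_-\|<1$. Thus

$$\mathbb E_V\prod_if_{a_i}(Vx_i)=\mathbb E\prod_i\Psi_{a_i}(\alpha_i+\mathrm i\beta_i),\qquad\Psi_a(u)=\int g_a(z)\,\phi(z-u)\,dz.\tag{5}$$

For $y\in\mathbb R^r$ let $[y]=\max(\|y\|-\tau,0)$. We claim that each $\Psi=\Psi_a$ satisfies, for $u=y+\mathrm iy'$,

$$1+|\Psi(u)-1|\le\big(1+(4\tau)^\ell\big)\exp\Big(\frac{[y]^2}8+\frac{[y']^2}{2\rho}\Big).\tag{6}$$

We use two facts. The Hermite generating function and property 1 give

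$$|\Psi(u)-1|\le6\|u\|^\ell e^{\|u\|^2/2}/\sqrt{\ell!}\,.$$

A change of variables gives

$$\Psi(u)=e^{\|y'\|^2/2}\,\mathbb E\big[g_a(y+\xi)e^{\mathrm i\langle y',\xi\rangle}\big].$$

Note also that $\|y'\|^2\le[y']^2/\rho$ whenever $\|y'\|\ge1$.

Put $s_0=\cos(1/24)$ and $c_0=(1-s_0)/4$, and let $R_0$ be a large absolute constant. For large $\ell$, the first fact gives $|\Psi(u)-1|\le\min(\|u\|^\ell,\|u\|^2/32,c_0)$ on $\|u\|\le R_0$. There are four cases.

- If $\|u\|\le4\tau$, Eq. (6) is immediate.
- If $4\tau<\|u\|\le R_0$, it follows from $[y]^2+[y']^2\ge\|u\|^2/4$.
- If $\|y\|\ge R_0/2$, the left side is at most $8e^{\|y'\|^2/2}\le8\sqrt e\,e^{[y']^2/(2\rho)}$, and $8\sqrt e\le e^{[y]^2/8}$.
- Otherwise $\|y\|<R_0/2\le\|y'\|$. The angle $\langle y',\xi\rangle$ modulo $2\pi$ has density at most $1$. So, for any phase $\vartheta$, the value $\cos(\langle y',\xi\rangle-\vartheta)$ exceeds $s_0$ with probability at most $1/12$. The expectation in the second fact thus has modulus at most $s_0\Psi(y)+(1-s_0)/2\le1-c_0$. The left side of Eq. (6) is at most $2+(1-c_0)e^{\|y'\|^2/2}\le e^{\|y'\|^2/2}$.

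This proves Eq. (6).

Let $F(\alpha)=(\sum_i[\alpha_i]^2)^{1/2}$, which is the distance from $\alpha$ to a product of balls. Since $\tau^2/\eta=n^{\delta/30}$, each of $F(\alpha)$ and $F(\beta)$ is nonzero with probability at most $p_0=\exp(-n^{\Omega(1)})$. The Gaussian isoperimetric inequality gives

$$\Pr[F(\alpha)>s]\le p_0e^{-s^2/4},\qquad\Pr[F(\beta)>s]\le p_0e^{-s^2/(2\rho^2)} .$$

Integrating, $\mathbb E\,e^{F(\alpha)^2/8}\le1+p_0$ and $\mathbb E\,e^{F(\beta)^2/(2\rho)}\le1+p_0/(1-\rho)$.

Now use $|\prod\Psi-1|\le\prod(1+|\Psi-1|)-1$ in Eq. (5). The error is at most

$$\big(1+(4\tau)^\ell\big)^{2q}(1+p_0)\Big(1+\frac{p_0}{1-\rho}\Big)-1\le\chi.\qquad\square$$

The next lemma says that the tags look random to a program with little memory. A closely related bound, for smoothed non-Gaussian component analysis, is proved by a different method in [arXiv:2612.42591]. We prove the version that we need. As in Raz [2016] and [arXiv:2612.45339], the idea is to explain the state by a few constraints. We select them with the density-restoring partition of Göös et al. [2017].

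**Lemma 9.** *Fix $\delta$ and $\nu$, and let $\ell$ be a large enough constant. Consider a program with $n^{2-\delta}$ bits that reads $T\le n^\nu$ pairs $(x_i,a_i)$. The laws of its final state on the tagged stream and on the null stream are within total variation distance $o(1)$.*

*Proof.* Fix the program's tape, and let $v_i$ be its state after $i$ pairs. Expectations refer to the null stream, with $V$ independent of it. For a set $Q$ of indices let $\Pi_Q=\prod_{j\in Q}f_{a_j}(Vx_j)$.

Let $\mathcal R_i$ be the event that every set of at most $q$ vectors among $x_1,\dots,x_i$ has Gram matrix within $\eta$ of the identity in operator norm. One such set fails with probability at most $2\cdot9^qe^{-\Omega(\eta^2n)}$, by the usual net argument [Baraniuk et al., 2008]. Since $q\ln T=o(\eta^2n)$, we have $\Pr[\mathcal R_i]\ge1-\chi$. On $\mathcal R_i$, Lemma 8 gives

$$|\mathbb E_V\Pi_Q-1|\le\chi\qquad\text{for all }Q\subseteq\{1,\dots,i\}\text{ with }|Q|\le q.\tag{7}$$

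Let $\mu_i$ be the law of $(V,v_i)$ on the tagged stream. We will construct sets $Q_i\subseteq\{1,\dots,i\}$ with $|Q_i|<q$, depending only on the first $i$ pairs, such that

$$\tilde\mu_i(\cdot)=\mathbb E\big[\mathbf 1_{\mathcal R_i}\,\Pi_{Q_i}\,\mathbf 1[(V,v_i)\in\cdot\,]\big]\quad\text{satisfies}\quad\|\mu_i-\tilde\mu_i\|_1\le10\,i\sqrt\chi .$$

This suffices. By Eq. (7), the state marginal of $\tilde\mu_T$ is within $2\chi$ of the null law, and $T\sqrt\chi=o(1)$ for large $\ell$.

*Adding a pair.* Start with $Q_0=\emptyset$. One step of the tagged stream is a Markov kernel on $(V,v)$, so it does not increase $L_1$ distance. Applied to $\tilde\mu_{i-1}$, it replaces $Q_{i-1}$ by $Q=Q_{i-1}\cup\{i\}$ and $v_{i-1}$ by $v_i$. We then restrict to $\mathcal R_i$. By Eq. (7), this loses mass at most $(1+\chi)-(1-\chi)^2\le3\chi$.

*Partitioning.* Divide $\mathcal R_i$ into cells according to the value of $(v_i,Q,a_Q)$. There are at most $2^{n^{2-\delta}}(3T+1)^q$ cells. Within a cell, each value of $x_Q$ has unconditional probability at most $2^{-n|Q|}$.

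Put $\kappa=\eta^2n/16$. While the remaining part of a cell has probability more than $e^{-\kappa q}$, condition on that part. Choose a maximal $F\subseteq Q$, possibly empty, for which some value of $x_F$ has conditional probability at least $(e^\kappa2^{-n})^{|F|}$. Remove the outcomes having that value as one *piece*, and set $Q_i=F$ on it.

The conditional probability of any value of $x_F$ is less than $e^{\kappa q}2^{-n|F|}$, so $|F|<q$. By maximality, conditionally on the piece,

$$\text{each value of }x_A\text{ has probability at most }(e^\kappa2^{-n})^{|A|},\qquad\text{for all }A\subseteq Q\setminus F.\tag{8}$$

The leftovers of all cells have total probability at most $\chi$, because $\kappa q\ge n^{2-0.9\delta}/16$. On them we set $Q_i=\emptyset$, which costs at most $3\chi$ by Eq. (7).

*Dropping $Q\setminus F$.* Fix a piece. Let $X$ and $X'$ be independent draws of $x_{Q\setminus F}$ from it, and let $\Pi_X,\Pi_{X'}$ be the corresponding products. Call a vector of $X$ *bad* if its projection on the span of $X'$ has norm more than $\eta$. Define the bad vectors of $X'$ symmetrically.

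For a fixed span, a uniform vector is bad with probability at most $5^qe^{-\eta^2n/8}=5^qe^{-2\kappa}$, by a $\frac12$-net and Hoeffding's inequality. Let $b$ and $b'$ count the bad vectors in $X$ and $X'$. By Eq. (8) and symmetry,

$$\mathbb E\,6^{b+b'}\le\mathbb E\,36^b\le(1+36\cdot5^qe^{-\kappa})^q\le1+\chi .$$

Both $(x_F,X)$ and $(x_F,X')$ have Gram matrices within $\eta$ of the identity. So, once the bad vectors are deleted, the family $(x_F,X,X')$ satisfies the hypotheses of Lemma 8. Each deleted factor is at most $6$. Hence $\mathbb E[\Pi_F\Pi_X\Pi_{X'}]\le(1+\chi)^2$.

Writing $\bar\Pi=\mathbb E_X\Pi_X$ and using Eq. (7), we get

$$\mathbb E_V\big[\Pi_F(\bar\Pi-1)^2\big]\le(1+\chi)^2-2(1-\chi)+(1+\chi)\le6\chi .$$

By Cauchy–Schwarz, $\mathbb E_V|\Pi_F\bar\Pi-\Pi_F|\le4\sqrt\chi$. The state is constant on a piece, so replacing $Q$ by $F$ on all pieces costs at most $4\sqrt\chi$. The whole step costs at most $6\chi+4\sqrt\chi\le10\sqrt\chi$. $\square$

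We now combine these lemmas with the Recycler. The balance between exploring and missing rare labels is the one familiar from apple tasting [Helmbold et al., 2000].

*Proof of Theorem 4.* Take $\ell$ from Lemma 9 with parameters $\delta/2$ and $2\nu$, and take $r,\theta,\Delta$ from Lemma 7. The classes are $0,\dots,r$, so $k=r+1$. For a large constant $C_2$ put

$$J=\Big\lceil\frac{10\nu}\delta\Big\rceil,\quad m=\Big\lfloor\frac{d/k-1}{2^J}\Big\rfloor,\quad n=\Big\lfloor\frac m{r\ln m}\Big\rfloor,\quad R=\Big\lfloor\Big(\frac D{C_2d^3}\Big)^{1/J}\Big\rfloor .$$

Then $N=R^J=\Theta(D/d^3)$. Let $T_0=\lfloor T/N\rfloor$, and run Recycle$(J,w)$ on a standard $w$.

*The sequence.* In epoch $s$, draw fresh standard matrices $V\in\mathbb R^{r\times n}$ and $P\in\mathbb R^{rn\times m}$. Regard $V$ as a vector and let $c'=\sqrt m\,Pu_s-V$. Then

$$V=Kw-b,\qquad\text{where }K=\sqrt m\,PA_s\text{ and }b=\sqrt m\,Pc_s+c' .$$

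Let $K_j$ and $b_j$ be the parts of $K$ and $b$ that produce row $j$ of $V$.

Generate $T_0$ pairs of the tagged stream for $V$. A pair with tag $0$ is presented with label $0$. A pair with tag $1$ is presented with probability $T_0^{-1/2}$, and its label is the index of the largest coordinate of $z_i$. All other pairs are discarded.

The instance presented for a point $x$ has $k$ blocks:

$$\text{block }0=(0,\ -\theta/\sqrt d),\qquad\text{block }j=\rho\,\big(K_j^\top x,\ \langle b_j,x\rangle/\sqrt d\big)\quad(1\le j\le r).$$

Give each class the weights $(w,-\sqrt d)$ on its own block and zero elsewhere. These weights are the same in every epoch. Class $0$ scores $\theta$, and class $j$ scores $\rho(Vx)_j$.

Except with probability $d^{-\omega(1)}$, three things hold throughout:

- Every coordinate of $z_i-\rho Vx_i$ is at most $\Delta/2$ in absolute value.
- All instances have norm $O(d\sqrt N)$.
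- The weight matrix has Frobenius norm $O(\sqrt d)$.

By Lemma 7, the correct class then wins by at least $\Delta/2$. After rescaling, the sequence is $O(Nd^3)$-separable. It is thus $D$-separable if $C_2$ is large.

*Mistakes in one epoch.* The learner, with a round counter, is an observer in the sense of Theorem 1. So Lemma 6 applies with $Z=(\omega,v_{s-1},A_s,c_s)$ and $\zeta=V$. At a cost of $0.01+o(1)$ in probability, we may assume that $V$ is independent of $(Z,P,c')$. Fix the latter variables. This fixes the learner's initial state and the map from points $x$ to instances.

Consider a program that reads the tagged stream, simulates the epoch and counts mistakes. It can compute the feedback unless the learner predicts a nonzero class on a presented pair with tag $1$. In that event it halts and *fails*. It halts and *succeeds* when the count reaches $M_0=\lfloor\sqrt{T_0}/96\rfloor$. The program uses at most $n^{2-\delta/2}$ bits.

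Run this program on the null stream, and consider the prediction that the learner would make on the current point.

- If the prediction is $0$, the count increases with probability $1/(12\sqrt{T_0})$ and there is no failure.
- Otherwise, the count increases with probability $1/12$ and the program fails with probability $1/(12\sqrt{T_0})$.

The final count is at most $M_0$. Hence the program fails with probability at most $M_0/\sqrt{T_0}\le1/96$. It never halts with probability at most $12M_0/\sqrt{T_0}\le1/8$. By Lemma 9, it therefore succeeds on the tagged stream with probability at least $0.8$.

Each epoch thus contributes at least $0.78M_0$ expected mistakes. The total is

$$\Omega(N\sqrt{T_0})=\Omega(\sqrt{NT})=\Omega\big(\sqrt{DT/d^3}\big).$$

Removing the exceptional event changes this by $o(1)$. Pad the sequence to length $T$ by repeating an example. The sequence is drawn independently of the learner, so some fixed sequence attains the bound. $\square$

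## 5. Extensions and Open Problems

**Convex Feasibility:** An algorithm that finds a point in a convex set by separation queries gives an online learner with the same memory. The learner predicts with the current query and returns each misclassified example as a cut. The consistent unit-norm-bounded weights contain a ball of radius $\varepsilon=\Omega(D^{-1/2})$. Corollary 2 therefore gives an $\Omega(\varepsilon^{-2})$ bound on the expected number of queries with $d^{2-\delta}$ bits, for inverse polynomial $\varepsilon$. Here the oracle's answers may depend on earlier queries. This matches gradient descent.

**Remaining Gaps:** Theorem 4 is a factor $d^{3/2}$ below the Banditron's bound, and it says nothing about the factor $\sqrt k$. Its number of classes grows with $\nu$ and $1/\delta$. The Recycler halves the dimension at each level, so it cannot reach exponentially small margins. Some restriction on the margin is necessary, since recursive cutting plane methods beat gradient descent with little memory at extremely high accuracy [Blanchard et al., 2023]. Locating that transition is a natural next question.
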